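# Event-Triggered Proportional-Integral Optimization with √κ Broadcasts per κ Gradient Samples under Quadratic Bounds Centered at the Minimizer

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how many broadcasts an event-triggered proportional-integral (PI) algorithm needs to minimize a sum of convex costs over an undirected connected graph. We keep the sampled PI dynamics and replace the triggering law by one that compares local Lagrangian values. Suppose that the average cost is bounded below, and each local cost above, by quadratics centered at the minimizer, with curvature ratio κ. No local cost has to be strongly convex or have a Lipschitz gradient. On any fixed graph, with tuned parameters and for small ε, accuracy ε is reached with O(κ log(1/ε)) subgradient samples and O(√κ log(1/ε)) broadcasts per agent. The algorithm is deterministic and has no momentum term, inner loop or restart. We prove that both orders are optimal among linear-span algorithms in high dimension. For Lipschitz convex costs, the same algorithm with other parameters uses O(1/ε²) samples and O(1/ε) broadcasts.**

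## I. Introduction

In distributed optimization, agents minimize the sum of their private convex costs by exchanging messages with neighbors. PI algorithms [2]–[4] add a consensus term and its integral to each local gradient. Du, Yi, Zhang, George and Yang [1] equipped them with event-triggered communication, excluded Zeno behavior, and proved exact convergence. Their exponential rate needs only *restricted* strong convexity of the sum, a condition centered at the minimizer. They report that 73% and 85% of the samples are not transmitted in simulations. Their theorems do not quantify this saving, and it is natural to ask how large it can be.

Methods with provably fast communication fall into two groups. The first uses momentum [8]–[11]. For smooth strongly convex costs with condition number κ, it needs a number of communication rounds proportional to √κ, which is optimal [8], [19]. However, momentum is known to lose its advantage when curvature is controlled only relative to the minimizer [17], [18].

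The second group performs many local steps between transmissions. ProxSkip [12] obtains the √κ dependence by communicating when a shared random coin says so, for local costs that are all smooth and strongly convex. Deterministic methods rely on local proximal subproblems [13], [14]. With exact proximal maps, restarts can exploit growth conditions [16]. The effect of plain deterministic local updates has recently been examined by performance estimation [15].

Event-triggered and censored algorithms, such as [1], [4], [6], [7], let each agent decide when to transmit. The analyses in these works give unaccelerated rates.

*Statement of Contributions:* We give a triggering law under which the sampled PI algorithm of [1], [4] becomes optimal in κ for computation and communication at once. We assume convex local costs, a quadratic lower bound on their sum, and a quadratic upper bound on each of them. Both bounds are centered at the minimizer, and κ is their ratio.

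- With tuned parameters, each constant-factor reduction of the error bound takes $O(\sqrt{\kappa\bar\chi}+\bar\chi)$ broadcasts per agent on average. Here $\bar\chi$ is the *mean* positive Laplacian eigenvalue divided by the smallest one. On a fixed graph it takes $O(\kappa)$ samples.
- In high dimension, every linear-span algorithm needs $\Omega(\kappa\log(1/\epsilon))$ samples and $\Omega(\sqrt\kappa\log(1/\epsilon))$ broadcasts on this class.
- For Lipschitz convex costs without quadratic bounds, the same law gives $O(\sqrt{\bar\chi}/\epsilon)$ broadcasts per agent on average.

Compared with [1], we bound the number of triggering times, and the bound is optimal in κ and ε. The gradient methods of [9], [10] broadcast at least once per sample, so on our class they need order √κ times more broadcasts in the worst case. Compared with [12], we need neither randomness, nor simultaneous transmissions, nor local strong convexity, nor Lipschitz gradients. To our knowledge, the pair of optimal orders (κ, √κ) has not been established before for this class.

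Section II fixes the graph quantities and Section III states the problem. The algorithm and its guarantees appear in Section IV, and the lower bounds in Section V. Section VI concludes. All proofs are in the Appendix.

*Notations:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $\partial f$ is the subdifferential. Dropping the agent index from a vector iterate denotes the stacked vector. An $N\times N$ matrix acts on stacked vectors through its Kronecker product with $I_n$.

## II. Preliminaries

The $N\ge2$ agents communicate over an undirected connected weighted graph with Laplacian $L$. Let $\rho$ and $\rho_2$ be its largest and smallest positive eigenvalues, and put

$$\bar\rho=\frac{\operatorname{tr}L}{N-1},\qquad \chi=\frac{\rho}{\rho_2},\qquad \bar\chi=\frac{\bar\rho}{\rho_2}.$$

Then $1\le\bar\chi\le\chi$. For an unweighted star with $N\ge3$, we have $\bar\chi=2$ and $\chi=N$.

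Let $L^\dagger$ be the pseudoinverse of $L$, and let $K_N=I_N-\frac1N\mathbf 1\mathbf 1^\top=L^\dagger L$. Write $\|z\|_L^2=\langle z,Lz\rangle$ and $\|z\|_\dagger^2=\langle z,L^\dagger z\rangle$. We use the standard bounds $L_{ii}\le\rho$ and

$$\rho_2\|K_Nz\|^2\le\|z\|_L^2\le2\sum_iL_{ii}\|z_i\|^2 .$$

## III. Problem Formulation and Motivation

Agent $i$ can evaluate values and subgradients of its cost $f_i:\mathbb R^n\to\mathbb R$. The goal is to solve

$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^Nf_i(x).\tag{1}$$

A *sample* is a time step in which each agent evaluates one subgradient. A *broadcast* is the transmission of one vector in $\mathbb R^n$ by one agent to all its neighbors. We want both counts to be small.

**Assumption 1.** *Every $f_i$ is convex, and $f$ has a minimizer $x^*$.*

Fix $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$.

**Assumption 2.** *There is $\mu>0$ such that $f(x)-f(x^*)\ge\frac{N\mu}{2}\|x-x^*\|^2$ for all $x$.*

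**Assumption 3.** *There is $M>0$ such that, for all $i$ and $x$,*

$$f_i(x)\le f_i(x^*)+\langle g_i^*,x-x^*\rangle+\tfrac M2\|x-x^*\|^2 .$$

Together these imply $\mu\le M$. We set $\kappa=M/\mu$.

Restricted strong convexity with parameter $m_f$, as in [1], implies Assumption 2 with $\mu=m_f/N$. Assumption 3 is the corresponding one-point form of smoothness. It follows from globally $M$-Lipschitz gradients, but it also allows kinks arbitrarily close to $x^*$, as in $\frac12\|x-x^*\|_\infty^2$. It neither implies nor follows from the local Lipschitz condition of [1].

## IV. Distributed Event-Triggered Algorithm

Fix gains $\alpha,\beta>0$ and a sampling period $h>0$. The states $x_i^0$ are arbitrary, and $\sum_iq_i^0=0$. Each agent first broadcasts $\hat x_i^{-1}=x_i^0$. For $k\ge0$, with any $g_i^k\in\partial f_i(x_i^k)$, the algorithm is

$$u_i^k=q_i^k+\alpha\sum_jL_{ij}\hat x_j^{k-1},\tag{2a}$$

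$$x_i^{k+1}=x_i^k-h\,(g_i^k+u_i^k),\tag{2b}$$

$$q_i^{k+1}=q_i^k+h\beta\sum_jL_{ij}\hat x_j^{k}.\tag{2c}$$

This is an Euler discretization of algorithm (5) of [1], with separate gains as in [4].

Define the local Lagrangian $\psi_i^k(z)=f_i(z)+\langle u_i^k,z\rangle$. Agent $i$ broadcasts at step $k$, and sets $\hat x_i^k=x_i^k$, if and only if

$$\psi_i^k(\hat x_i^{k-1})-\psi_i^k(x_i^k)+\sigma\|\hat x_i^{k-1}-x_i^k\|^2>\theta_k,\qquad\theta_k=ae^{-bkh}.\tag{3}$$

Otherwise $\hat x_i^k=\hat x_i^{k-1}$. Here $a>0$ and $b,\sigma\ge0$ are design parameters. Let $B(k)$ be the total number of broadcasts before step $k$, including the $N$ initial ones.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1–3 hold, and let*

$$\alpha\rho_2\ge\mu,\qquad\beta\ge\alpha\mu,\qquad\beta\rho_2\ge\mu M.\tag{4}$$

*Choose $\sigma=\mu$, $0<b\le c\mu$, $0<h\le c\mu\bar\rho/(\beta\rho^2)$, and*

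$$a\ge\frac1N\sum_i\Big[(M+\alpha\rho)\|x_i^0-x^*\|^2+\frac1M\|q_i^0+g_i^*\|^2\Big].\tag{5}$$

*Then, for every $k\ge0$, algorithm (2)–(3) satisfies*

$$\text{(i)}\quad\frac1N\sum_i\|x_i^k-x^*\|^2\le\frac{Ca}{\mu}e^{-bkh},$$

$$\text{(ii)}\quad B(k)\le CN\Big(\alpha\bar\rho+\frac\beta\alpha\Big)\Big(kh+\frac1\mu\Big).$$

**Proof:** See Appendix B. ∎

The broadcast rate in (ii) depends only on the gains and the graph. It does not grow as $h\to0$. The two terms in it are balanced by taking

$$\alpha=p/\bar\rho,\qquad\beta=p^2/\bar\rho\tag{6}$$

for some $p>0$.

**Corollary 1.** *In Theorem 1, put $\kappa_+=\max\{\kappa,\bar\chi\}$, use (6) with $p=\mu\sqrt{\kappa_+\bar\chi}$, and take the largest allowed $b$ and $h$. For $0<\epsilon\le a/(3\mu)$, the mean squared error in (i) is at most $\epsilon$ after*

$$O\Big(\kappa_+\frac{\chi^2}{\bar\chi}\ln\frac a{\mu\epsilon}\Big)\ \text{samples}\quad\text{and}\quad O\Big(\big(\sqrt{\kappa\bar\chi}+\bar\chi\big)\ln\frac a{\mu\epsilon}\Big)\ \text{broadcasts per agent on average}.$$

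**Proof:** We have $\alpha\rho_2=p/\bar\chi$, $\beta/\alpha=p$ and $\beta\rho_2=\mu^2\kappa_+$, so (4) holds. Also $h=c\bar\chi/(\mu\kappa_+\chi^2)$. By (i), a time $kh=O(\mu^{-1}\ln(a/(\mu\epsilon)))$ suffices. Now apply (ii). ∎

**Remark 1.** *The law (3) does two things. While an agent is silent, convexity limits how far its state can drift from the held value. When it broadcasts, an augmented Lagrangian of the held values drops by $\theta_k$, up to a term controlled by that drift. Neither fact involves smoothness. Triggers based on objective or Lyapunov values have been used for centralized optimization flows, for example in [22].*

**Remark 2.** *Assumption 2 remains true when $\mu$ is lowered. Theorem 1 therefore covers all gains $\alpha,\beta>0$, with $\mu$ replaced by $\min\{\mu,\alpha\rho_2,\beta/\alpha,\beta\rho_2/M\}$. Overestimating the right side of (5) affects only the logarithm in Corollary 1.*

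The next result needs neither quadratic bound.

**Theorem 2.** *Let Assumption 1 hold, and let every $f_i$ be $G$-Lipschitz. Let all agents start at a common point within distance $R$ of $x^*$, with $q_i^0=0$. For $0<\epsilon\le GR$, use (6) with $p=\sqrt{\bar\chi}\,G/R$, and set $a=\epsilon$ and $b=\sigma=0$. Take an integer $m\ge24\chi^2\bar\chi^{-1}(GR/\epsilon)^2$ and $h=R^2/(m\epsilon)$. Then $y_i=\frac1m\sum_{k=0}^{m-1}\hat x_i^k$ satisfies*

$$\frac1N\sum_i\frac{f(y_i)-f(x^*)}{N}\le29\epsilon,\qquad B(m)\le42N\sqrt{\bar\chi}\,\frac{GR}{\epsilon}.$$

**Proof:** See Appendix C. ∎

**Remark 3.** *The orders $1/\epsilon^2$ and $1/\epsilon$ are those of the optimal nonsmooth methods in [14], [21], which use inner loops. Theorem 2 obtains them from the single recursion (2), with $\bar\chi$ in place of $\chi$ in the broadcast count.*

## V. Lower Bounds

We use the linear-span model, as in [8], [19]. Each agent initially stores only the zero vector. It may form linear combinations of stored vectors, store a subgradient of its cost at a stored vector, and broadcast a stored vector. Its estimate is a stored vector. Coefficients and triggering times may depend arbitrarily on the whole problem. Algorithm (2)–(3), started from zero, belongs to this class.

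**Theorem 3.** *Fix a connected graph, $M>\mu>0$ and $0<\epsilon<1/2$. For all sufficiently large $n$, there are two problems satisfying Assumptions 1–3 with the following property. Before any agent of a linear-span algorithm holds an estimate $x$ with $\|x-x^*\|^2\le\epsilon\|x^*\|^2$,*

*(i) the first problem requires at least $\frac{\kappa-1}{2}\ln\frac1{2\epsilon}$ samples, however many broadcasts are made;*

*(ii) the second requires at least $\frac{\sqrt{\kappa-1}}5\ln\frac1{2\epsilon}-1$ broadcasts in total, however many samples are taken.*

**Proof:** See Appendix D. ∎

**Remark 4.** *On a fixed graph, for $\kappa\ge2$ and as $\epsilon\to0$, Corollary 1 matches both bounds. An algorithm of optimal order in both counts thus transmits, in the worst case, about once per $\sqrt\kappa$ samples. By (i), a linear-span algorithm that takes a bounded number of samples per broadcast needs order $\sqrt\kappa$ times more broadcasts. We make no such claim about schedules with many local steps between transmissions.*

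**Remark 5.** *Part (ii) uses the split quadratic chain of [8], [19]. Part (i) is related to the non-acceleration results of [17], [18]. It is proved here for convex costs that obey both quadratic bounds.*

## VI. Conclusions

A triggering law based on local Lagrangian values lets the plain PI recursion skip all but an $O(\kappa^{-1/2})$ fraction of its samples. For convex costs with quadratic bounds centered at the minimizer, its sample and broadcast counts have optimal order in κ and ε on a fixed graph, within the high-dimensional linear-span model. The absolute constants in Theorem 1 are far from practical. We do not claim optimal dependence on the graph, and the tuning uses global constants. Removing that tuning remains open here.

## References

[1] W. Du, X. Yi, S. Zhang, J. George, and T. Yang, "Event-triggered proportional-integral algorithms for distributed optimization."

[2] J. Wang and N. Elia, "Control approach to distributed optimization," in *Proc. Allerton Conf.*, 2010, pp. 557–561.

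[3] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, no. 3, pp. 781–786, 2014.

[4] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015.

[5] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, no. 2, pp. 944–966, 2015.

[6] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," in *Proc. NeurIPS*, 2018.

[7] Y. Liu, W. Xu, G. Wu, Z. Tian, and Q. Ling, "Communication-censored ADMM for decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 67, no. 10, 2019.

[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

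[9] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," arXiv:2006.11773, 2020.

[10] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," arXiv:2005.00797, 2020.

[11] A. Nabli and E. Oyallon, "DADAO: Decoupled accelerated decentralized asynchronous optimization," in *Proc. ICML*, 2023.

[12] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!" in *Proc. ICML*, 2022.

[13] A. Sadiev, D. Kovalev, and P. Richtárik, "Communication acceleration of local gradient methods via an accelerated primal-dual algorithm with inexact prox," in *Proc. NeurIPS*, 2022.

[14] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, vol. 180, pp. 237–284, 2020.

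[15] Z. Wang and Y. Wang, "Local updates in distributed optimization: Provable acceleration and topology effects," arXiv:2601.03442, 2026.

[16] O. Fercoq, "Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient," *Open J. Math. Optim.*, vol. 4, 2023.

[17] B. Goujaud, A. Taylor, and A. Dieuleveut, "Optimal first-order methods for convex functions with a quadratic upper bound," arXiv:2205.15033, 2022.

[18] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas, "Gradient descent is optimal under lower restricted secant inequality and upper error bound," in *Proc. NeurIPS*, 2022.

[19] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[20] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

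[21] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *Proc. NeurIPS*, 2018.

[22] M. Vaquero and J. Cortés, "Convergence-rate-matching discretization of accelerated optimization flows through opportunistic state-triggered control," in *Proc. NeurIPS*, 2019.

## Appendix

### A. Useful Lemmas

We first move the equilibrium to the origin. Subtract $x^*$ from $x_i^k$ and $\hat x_i^k$, subtract $g_i^*$ from $g_i^k$, and add $g_i^*$ to $q_i^k$ and $u_i^k$. Replace $f_i$ by

$$F_i(z)=f_i(x^*+z)-f_i(x^*)-\langle g_i^*,z\rangle\ge0 .$$

This leaves (2) and (3) unchanged, and $q^k$ stays in the range of $L$. For stacked $z$, put $F(z)=\sum_iF_i(z_i)$ and $\psi^k(z)=F(z)+\langle u^k,z\rangle$. Define

$$e^k=\hat x^{k-1}-x^k,\quad r^k=\hat x^k-x^k,\quad d^k=\hat x^k-\hat x^{k-1},\quad v^k=g^k+u^k,$$

$$w_i^k=\theta_k+\tfrac h2\|v_i^k\|^2,\qquad w^k=\sum_iw_i^k,$$

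$$V^k(z)=\tfrac12\|x^k-z\|^2+\tfrac12\|e^k\|^2+\tfrac1{2\beta}\|q^k\|_\dagger^2,\qquad V^k=V^k(0),$$

$$D^k=F(\hat x^k)+\sigma\|r^k\|^2+\tfrac\alpha4\|\hat x^k\|_L^2+\tfrac\alpha2\|\hat x^{k-1}\|_L^2+\tfrac1{2M}\|g^k\|^2 .$$

The last term of $D^k$ is omitted when Assumption 3 is not imposed. Since $v^k=g^k+q^k+\alpha L\hat x^{k-1}$,

$$\|v^k\|^2\le3\|g^k\|^2+6\beta\rho V^k+6\alpha\rho D^k.\tag{7}$$

The three lemmas assume Assumption 1 and

$$h\alpha\rho\le1,\qquad2h\beta\le\alpha,\qquad0\le b\le\sigma\le1/(2h).\tag{8}$$

**Lemma 1.** *For all $i$, $k$ and stacked $z$,*

$$\|r_i^k\|^2=\|e_i^k\|^2-\|d_i^k\|^2,\qquad\|e_i^{k+1}\|^2\le(1-2h\sigma)\|r_i^k\|^2+2hw_i^k,\tag{9}$$

$$V^{k+1}\le V^k-hD^k+2hw^k,\tag{10}$$

$$V^{k+1}(z)\le V^k(z)+h\big[F(z)+\tfrac\alpha2\|z\|_L^2+\langle q^k,z\rangle\big]+2hw^k.\tag{11}$$

**Proof:** The pair $(r_i^k,d_i^k)$ is either $(e_i^k,0)$ or $(0,-e_i^k)$, which gives the identity in (9). In both cases, (3) ensures

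$$\psi_i^k(\hat x_i^k)-\psi_i^k(x_i^k)+\sigma\|r_i^k\|^2\le\theta_k .$$

Expand the square in (2b) and use $v_i^k\in\partial\psi_i^k(x_i^k)$. Together with the last display, this gives

$$\tfrac12\|x_i^{k+1}-z_i\|^2\le\tfrac12\|x_i^k-z_i\|^2+h\big[\psi_i^k(z_i)-\psi_i^k(\hat x_i^k)-\sigma\|r_i^k\|^2+w_i^k\big].\tag{12}$$

Taking $z_i=\hat x_i^k$ proves the inequality in (9). Next, (2) gives

$$\tfrac1{2\beta}\|q^{k+1}\|_\dagger^2=\tfrac1{2\beta}\|q^k\|_\dagger^2+h\langle q^k,\hat x^k\rangle+\tfrac{h^2\beta}2\|\hat x^k\|_L^2,\tag{13}$$

$$\psi^k(\hat x^k)=F(\hat x^k)+\langle q^k,\hat x^k\rangle+\tfrac\alpha2\big(\|\hat x^{k-1}\|_L^2+\|\hat x^k\|_L^2-\|d^k\|_L^2\big).$$

Sum (12) over $i$, and add (13) and the bound $\frac12\|e^{k+1}\|^2\le\frac12\|e^k\|^2-\frac12\|d^k\|^2+hw^k$ from (9). By (8), $h\alpha\|d^k\|_L^2\le\|d^k\|^2$ and $h\beta/2\le\alpha/4$. Hence

$$V^{k+1}(z)\le V^k(z)+h\psi^k(z)-h\big[F(\hat x^k)+\sigma\|r^k\|^2+\tfrac\alpha4\|\hat x^k\|_L^2+\tfrac\alpha2\|\hat x^{k-1}\|_L^2\big]+2hw^k .$$

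Young's inequality for the term $\alpha\langle L\hat x^{k-1},z\rangle$ in $\psi^k(z)$ gives (11). Taking $z=0$ gives (10) without the last term of $D^k$.

Under Assumption 3, we have $F(x^k)+\langle g^k,z-x^k\rangle\le F(z)\le\frac M2\|z\|^2$. At $z=g^k/M$ this reads

$$\langle g^k,x^k\rangle\ge F(x^k)+\tfrac1{2M}\|g^k\|^2 .$$

Using it in place of the subgradient inequality at $z=0$ supplies the last term. ∎

The next lemma counts broadcasts. Define the augmented Lagrangian of the held values, and a potential, by

$$\mathcal L^k=F(\hat x^{k-1})+\langle q^k,\hat x^{k-1}\rangle+\tfrac\alpha2\|\hat x^{k-1}\|_L^2,\qquad\Phi^k=\mathcal L^k+\tfrac{4\beta}\alpha V^k .$$

**Lemma 2.** *We have $\Phi^k\ge0$ for all $k$, and $\Phi^k\le4D^{k-1}+\frac{5\beta}\alpha V^k$ for $k\ge1$. Moreover,*

$$B(m)\le N+\frac{\Phi^0}a+bh\sum_{k=1}^{m-1}\frac{\Phi^k}{\theta_k}+h\sum_{k=0}^{m-1}\sum_i\Big(4\sigma+4\alpha L_{ii}+\frac{8\beta}\alpha\Big)\frac{w_i^k}{\theta_k}.\tag{14}$$

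**Proof:** Both bounds on $\Phi^k$ follow from

$$|\langle q^k,\hat x^{k-1}\rangle|\le\tfrac\alpha2\|\hat x^{k-1}\|_L^2+\tfrac\beta\alpha V^k .$$

Direct expansion gives

$$\mathcal L^{k+1}-\mathcal L^k=\psi^k(\hat x^k)-\psi^k(\hat x^{k-1})+\tfrac\alpha2\|d^k\|_L^2+h\beta\|\hat x^k\|_L^2 .$$

Suppose that $n_k$ agents broadcast at step $k$. By (3), the difference of the $\psi^k$ values is at most $-n_k\theta_k+\sigma\|d^k\|^2$. The last term is at most $\frac{4\beta}\alpha hD^k$. Thus (10) yields

$$n_k\theta_k\le\Phi^k-\Phi^{k+1}+\frac{8\beta}\alpha hw^k+\sum_i(\sigma+\alpha L_{ii})\|d_i^k\|^2.\tag{15}$$

By (8), $e^{bh}(1-2h\sigma)\le1$ and $e^{bh}\le2$. So (9) implies

$$\frac{\|e_i^{k+1}\|^2}{\theta_{k+1}}\le\frac{\|e_i^k\|^2-\|d_i^k\|^2+4hw_i^k}{\theta_k}.$$

Since $e_i^0=0$, summation gives $\sum_{k<m}\|d_i^k\|^2/\theta_k\le4h\sum_{k<m}w_i^k/\theta_k$. Now divide (15) by $\theta_k$ and sum by parts, using $\Phi^m\ge0$ and $\theta_k^{-1}-\theta_{k-1}^{-1}\le bh/\theta_k$. ∎

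**Lemma 3.** *Take any $m$ consecutive steps and renumber them $0,\dots,m-1$. With sums over these steps, put*

$$T=mh,\quad E=h\sum w^k,\quad W=V^0+2E,\quad\mathcal D=h\sum D^k,\quad y=\frac1m\sum\hat x^k .$$

*Then $V^k\le W$ for $0\le k\le m$, and*

$$\mathcal D\le W-V^m,\qquad F(y)\le\frac WT,\qquad\|K_Ny\|^2\le\frac{8W}{\beta\rho_2T^2}.$$

**Proof:** Summing (10) gives the bounds on $V^k$ and $\mathcal D$. Jensen's inequality gives $F(y)\le\mathcal D/T$. Finally, $\beta TLy=q^m-q^0$ by (2c), and $\|q^k\|_\dagger\le\sqrt{2\beta W}$. Hence $\|y\|_L^2\le8W/(\beta T^2)$. ∎

### B. Proof of Theorem 1

Set $\tau_0=120^4$ and $c=1/(600(\tau_0+2))$. By (4), each of $\mu$, $M$ and $\alpha\rho$ is at most $\beta\rho/\mu$. Also $h\beta\rho/\mu\le c$ and $h\beta\le c\mu/\rho\le c\alpha$. Thus (8) holds. Since $\|g^k\|^2\le2MD^k$, (7) gives

$$\tfrac h2\|v^k\|^2\le\delta\,(D^k+\mu V^k),\qquad\delta=\frac{6h\beta\rho}\mu\le\frac{6c\bar\rho}\rho.\tag{16}$$

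(i) Consider a window as in Lemma 3, with $m$ the least integer such that $\tau=\mu T\ge\tau_0$. Then $\tau\le\tau_0+1$. We show in four steps that $V$ contracts over the window.

*Step 1: the averaged held value is small.* This is a one-point version of the penalization argument of [5, Prop. 3.6] and [1, Lemma 1]. Let $\bar y=y-K_Ny$. Then $\bar y/2$ is the midpoint of $y$ and $-K_Ny$, so Assumptions 1–3 give

$$\tfrac\mu8\|\bar y\|^2\le F(\bar y/2)\le\tfrac12F(y)+\tfrac M4\|K_Ny\|^2 .$$

Hence $\mu\|y\|^2\le4F(y)+3M\|K_Ny\|^2$. By Lemma 3 and (4),

$$\|y\|^2\le\frac{4W}\tau+\frac{24W}{\tau^2}\le\frac{28W}\tau.\tag{17}$$

*Step 2: the integral state is small on average.* Let $P^k=\langle x^k,L^\dagger q^k\rangle$. By (2),

$$\frac{P^{k+1}-P^k}h=-\|q^k\|_\dagger^2-\langle g^k+\alpha L\hat x^{k-1},L^\dagger q^k\rangle+\beta\langle x^{k+1},K_N\hat x^k\rangle .$$

By Young's inequality and (4), the middle term is at most

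$$\tfrac12\|q^k\|_\dagger^2+\frac{\|g^k\|^2}{\rho_2}+\alpha^2\|\hat x^{k-1}\|_L^2\le\tfrac12\|q^k\|_\dagger^2+\frac{2\beta}\mu D^k .$$

We also have

$$|P^k|\le W\sqrt{\beta/\rho_2}\le\frac{\beta W}\mu,\qquad\|x^{k+1}\|\le\sqrt{2W},\qquad h\sum\|K_N\hat x^k\|^2\le\frac{4\mathcal D}{\alpha\rho_2}\le\frac{4W}\mu .$$

Summing over the window and using the Cauchy–Schwarz inequality gives

$$\tfrac h2\sum\|q^k\|_\dagger^2\le\frac{4\beta W}\mu+\beta W\sqrt{8T/\mu}.$$

Dividing by $\beta T$, we obtain

$$Q:=\frac1m\sum\frac{\|q^k\|_\dagger^2}{2\beta}\le\frac{7W}{\sqrt\tau}.\tag{18}$$

*Step 3: from averages to the last iterate.* We use past held values as comparison points, a device from the last-iterate analysis of [20]. Fix $s\in\{0,\dots,m-1\}$. By (9) and (13),

$$V^{s+1}(\hat x^s)=\|e^{s+1}\|^2+\tfrac1{2\beta}\|q^{s+1}\|_\dagger^2\le\|r^s\|^2+\tfrac1{2\beta}\|q^s\|_\dagger^2+h\langle q^s,\hat x^s\rangle+hD^s+2hw^s .$$

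Apply (11) with $z=\hat x^s$ for $s<k<m$, and note that $F(\hat x^s)+\frac\alpha2\|\hat x^s\|_L^2\le2D^s$. This gives

$$V^m(\hat x^s)\le\|r^s\|^2+\tfrac1{2\beta}\|q^s\|_\dagger^2+2TD^s+2E+h\sum_{k=s}^{m-1}\langle q^k,\hat x^s\rangle.\tag{19}$$

Average (19) over $s$. Since $\sigma=\mu$, the first three terms on the right contribute at most $W/\tau$, $Q$ and $2\mathcal D$. By (2c), the last one contributes

$$\frac1{m\beta}\sum_{k=0}^{m-1}\langle q^k,L^\dagger(q^{k+1}-q^0)\rangle\le\frac1\beta\sqrt{2\beta Q}\cdot2\sqrt{2\beta W}=4\sqrt{QW}.$$

By convexity and (17), the average of the left side is at least

$$V^m(y)\ge V^m-\|x^m\|\,\|y\|\ge V^m-8W/\sqrt\tau .$$

With (18), we conclude that

$$V^m\le2\mathcal D+2E+30\tau^{-1/4}W\le2(W-V^m)+2E+\tfrac14W .$$

Since $W=V^0+2E$, this says $V^m\le\frac34V^0+\frac{13}6E$.

*Step 4: closing the estimate.* Let $\theta$ be the threshold at the start of the window. By (16),

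$$E\le NT\theta+\delta(1+\tau)W\le NT\theta+W/100 .$$

Hence $E\le\frac{50}{49}NT\theta+\frac1{98}V^0$, and therefore

$$V^m\le\tfrac45V^0+3NT\theta,\qquad W\le2V^0+3NT\theta.\tag{20}$$

Return to the original numbering and cut time into consecutive windows. Since $bT\le1/10$, the threshold retains at least $9/10$ of its value over each window. By (4) and (5), $V^0\le Na/(2\mu)\le30NTa$. Induction with (20) gives $V^{jm}\le30NT\theta_{jm}$ for every $j$. On window $j$ we then have $W\le63NT\theta_{jm}$. Lemma 3 now gives, for all $k$,

$$V^k\le70NT\theta_k,\qquad h\sum_{l<k}\frac{D^l}{\theta_l}\le70N(kh+T).\tag{21}$$

Since $T\le(\tau_0+1)/\mu$, this proves (i).

(ii) Put $t=kh+1/\mu$. We bound the terms of (14), using $b\le\mu\le\beta/\alpha$. All implied constants are absolute.

By Assumption 3, Young's inequality and (5), $\mathcal L^0\le Na$. Thus $N+\Phi^0/a=O(Nt\beta/\alpha)$. Lemma 2 and (21) give $bh\sum_{1\le l<k}\Phi^l/\theta_l=O(Nt\beta/\alpha)$.

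In the last sum of (14), the threshold part of $w_i^l$ contributes

$$kh\,\big(4N\mu+4\alpha\operatorname{tr}L+8N\beta/\alpha\big).$$

By (16) and (21), the remaining part contributes $O\big((\alpha\rho+\beta/\alpha)\delta Nt\big)$. Finally, $\operatorname{tr}L\le N\bar\rho$, $\delta\le1$ and $\delta\rho\le\bar\rho$. Adding these bounds proves (ii). ∎

### C. Proof of Theorem 2

Apply Lemma 3 to the first $m$ steps, so that $T=R^2/\epsilon$. The parameters satisfy

$$\beta\rho_2=\frac{G^2}{R^2},\qquad p\le\alpha\rho\le\frac{\chi G^2}\epsilon=\beta\rho T,\qquad\frac{h\chi G^2}\epsilon\le\frac{\bar\chi}{24\chi}.$$

In particular, (8) holds. In the shifted variables, $\|g_i^k\|\le2G$ and $\|q_i^0\|\le G$, so $V^0\le NR^2$.

Write $E=NR^2+E_v$, where $E_v=\frac{h^2}2\sum\|v^k\|^2$. By (7),

$$E_v\le\tfrac{3h}2\big(4NG^2T+2\beta\rho TW+2\alpha\rho W\big)\le\frac{\bar\chi}{4\chi}(NR^2+W).$$

Since $W\le3NR^2+2E_v$, it follows that $W\le7NR^2$ and $E_v\le2NR^2\bar\chi/\chi$.

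Lemma 3 gives $F(y)\le7N\epsilon$ and $\|K_Ny\|\le\sqrt{56N}\,\epsilon/G$. Each $F_i$ is $2G$-Lipschitz, so

$$\frac1N\sum_{i,j}F_i(y_j)\le F(y)+\frac{2G}N\sum_{i,j}\|y_i-y_j\|\le F(y)+2G\sqrt{2N}\,\|K_Ny\|\le29N\epsilon .$$

This is the accuracy claim, because $\sum_iF_i(z)=f(x^*+z)-f(x^*)$.

The agents start at a common point, so $\mathcal L^0$ is the initial optimality gap of $f$. Hence $\mathcal L^0\le NGR\le NpR^2$ and $\Phi^0\le5NpR^2$. By (14),

$$B(m)\le N+5NpT+12NpT+(4\alpha\rho+8p)\frac{E_v}\epsilon\le42NpT,$$

where we used $pT\ge1$ and $\alpha\rho=p\chi/\bar\chi$. ∎

### D. Proof of Theorem 3

In this proof, subscripts on $x$ denote coordinates. Let $S_k$ be the span of the first $k$ coordinate vectors, with $S_0=\{0\}$ and $S_k=\mathbb R^n$ for $k\ge n$.

Both problems have a minimizer of the form $x_j^*=s^j$, with $s\in(0,1)$ independent of $n$. Take $n$ so large that $s^{2n}\le\epsilon$. Every $x\in S_k$ satisfies $\|x-x^*\|^2\ge(s^{2k}-s^{2n})\|x^*\|^2$. A point of $S_k$ can therefore have the required accuracy only if

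$$k\ge\frac{\ln(1/(2\epsilon))}{2\ln(1/s)}.\tag{22}$$

(i) Let $s=1-1/\kappa$, and give every agent the convex cost

$$\varphi(x)=\frac\mu2\sum_{j=1}^n\ \max_{1\le l\le j}\ s^{j-l}(x_l-s^l)^2 .$$

Choosing $l=j$ in each maximum gives a lower bound, and replacing each maximum by a sum gives an upper bound:

$$\tfrac\mu2\|x-x^*\|^2\le\varphi(x)\le\frac\mu{2(1-s)}\|x-x^*\|^2=\tfrac M2\|x-x^*\|^2 .$$

So Assumptions 1–3 hold with $g_i^*=0$.

For $x\in S_k$ and $l>k$, the term indexed by $(j,l)$ equals $s^{j+l}$, which decreases strictly in $l$. No index $l\ge k+2$ attains a maximum, and thus $\partial\varphi(x)\subseteq S_{k+1}$. After $k$ samples, every stored vector lies in $S_k$. The claim follows from (22) and $\ln(1/s)\le1/(\kappa-1)$.

(ii) Let $\gamma=(M-\mu)/2$, and define $s\in(0,1)$ by

$$\frac{(1-s)^2}s=\frac{N\mu}{\lfloor N/2\rfloor\gamma}\le\frac6{\kappa-1}.$$

With $x_0=1$, put $\ell_j(x)=(x_{j-1}-x_j)^2$ for $1\le j\le n$, and $\ell_{n+1}(x)=(1-s)x_n^2$. Give every agent the cost $\frac\mu2\|x\|^2$. Add $\frac\gamma2\sum_{j\text{ odd}}\ell_j$ for $\lfloor N/2\rfloor$ agents, and $\frac\gamma2\sum_{j\text{ even}}\ell_j$ for $\lfloor N/2\rfloor$ others. All local Hessians lie between $\mu I_n$ and $MI_n$, and substitution shows that $x_j^*=s^j$ minimizes the sum.

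The gradients of the first group preserve $S_k$ for odd $k$, and those of the second group preserve it for even $k$. The gradient of a remaining agent preserves every $S_k$. Hence an agent that has received only vectors in $S_k$ stores only vectors in $S_{k+1}$. By induction, all stored vectors lie in $S_{B+1}$ after $B$ broadcasts. The claim follows from (22) and

$$\ln(1/s)\le s^{-1/2}-s^{1/2}\le\sqrt{6/(\kappa-1)}.\qquad∎$$
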